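# A short proof of the knapsack large multistar theorem for multi-commodity flow relaxations of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González strengthened two multi-commodity flow formulations of the *Capacitated Vehicle Routing Problem* with loading-pattern constraints. Their main result is that the continuous relaxations satisfy all *knapsack large multistar* (KLM) inequalities and can be solved in pseudo-polynomial time. We give a simpler proof, common to both formulations. The KLM inequalities follow from a single cut inequality per commodity. The running time follows from a classical network model of the knapsack problem, with no use of duality, pricing or separation. The KLM result assumes that the pattern constraints are also imposed on the arcs leaving the depot. The original displayed equations omit these arcs, and we show by a three-customer example that the result is false without them.

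*Keywords:* Vehicle routing; Multi-commodity flows; Extended formulations

## 1. Introduction

Exact methods for vehicle routing depend on good linear programming (LP) bounds, and the relative strength of such bounds has been studied for decades (see Toth & Vigo, 2001). The standard test case is the *Capacitated Vehicle Routing Problem* (CVRP) of Dantzig and Ramser (1959). It asks for a cheapest set of round trips from a depot that together visit every customer once, with no trip serving more demand than a vehicle can hold.

A relaxation can be assessed through the inequalities that it implies for the arc variables. Gouveia (1995) obtained the *generalized large multistar* (GLM) inequalities in this way from a single-commodity flow model. The larger class of *knapsack large multistar* (KLM) inequalities, due to Letchford, Eglese, and Lysgaard (2002), is implied by the set partitioning relaxation with elementary routes (Letchford & Salazar-González, 2006). That relaxation, however, is strongly $\mathcal{NP}$-hard to solve. Letchford and Salazar-González (2015), cited below as LS, gave the first relaxations that imply every KLM inequality and can be solved in pseudo-polynomial time. These are the relaxations of their formulations `MCF1K` and `MCF2K`, and the result consists of their Theorems 3 and 4.

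This paper makes three contributions. First, we prove the KLM property by observing that the commodity bound for customer $k$ must enter the set $S\cup\{k\}$, for any set $S$ of customers. Second, we prove the running time by writing each relaxation as one explicit LP of pseudo-polynomial size. Third, we settle a point in the definition of the formulations. The KLM property holds when the loading-pattern constraints cover all arcs that enter a customer, but can fail when they cover only the arcs between two customers. The running time holds in either case. We do not revisit the comparisons between formulations that LS also make.

Section 2 recalls the formulations and the earlier proof. Sections 3 and 4 prove the two parts of the result, Section 5 gives the example concerning depot arcs, and Section 6 concludes.

Our notation follows LS. The customers form the set $V_c=\{1,\dots,n\}$, the depot is node $0$, and $A$ is the arc set of the complete digraph on $V=V_c\cup\{0\}$. The capacity $Q$ and the demands $q_k\le Q$ are positive integers, and $q_0=0$. The arc costs $c_a$ are non-negative integers and need not be symmetric. The arcs entering and leaving a node set $S$ form $\delta^-(S)$ and $\delta^+(S)$. For a vector $z$ and an index set $F$, we put $z(F)=\sum_{e\in F}z_e$. Finally, $x(S:k)=\sum_{i\in S}x_{ik}$ and $x(k:S)=\sum_{i\in S}x_{ki}$.

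## 2. Literature review

Subsections 2.1–2.3 define the inequalities and relaxations, and Subsection 2.4 discusses the earlier proof. All variables are continuous.

### 2.1. Multistar inequalities

The variable $x_a$ indicates the use of arc $a$. Every relaxation below contains the degree equations

$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c).\tag{1}$$

Summing them over $S\subseteq V_c$ gives $x(\delta^+(S))=x(\delta^-(S))$.

A *loading pattern* is a set $p\subseteq V_c$ with $q(p)\le Q$. Let $P$ be the family of loading patterns. Call $(\alpha,\beta)$ *valid* if $\alpha\in\mathbb R^n_+$, $\beta>0$, and $\alpha(p)\le\beta$ for all $p\in P$. The KLM inequality for a valid pair and a set $S\subseteq V_c$ is

$$\beta\,x(\delta^+(S))\ \ge\ \sum_{k\in V_c}\alpha_k\,d_k(S),\tag{2}$$

where

$$d_k(S)=\begin{cases}1&\text{if }k\in S,\\ x(k:S)+x(S:k)&\text{if }k\notin S.\end{cases}$$

The pair $(q,Q)$ gives the GLM inequalities. Taking $\beta=1$ and $\alpha$ the unit vector of some $k\in S$ gives the *subtour elimination* (SE) inequality $x(\delta^+(S))\ge1$.

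### 2.2. Multi-commodity flow formulations

LS start from two formulations of polynomial size, `MCF1d` and `MCF2b`, whose relaxations are listed in Appendix A. Both contain, for each customer $k$, a flow $f^k$ of value one from the depot to $k$, with

$$0\le f^k_a\le x_a\qquad(a\in A).\tag{3}$$

Summing the flow equations over a set $T$ with $k\in T\subseteq V_c$ gives $f^k(\delta^-(T))=1+f^k(\delta^+(T))$. Hence

$$f^k(\delta^-(T))\ge1\qquad(k\in T\subseteq V_c).\tag{4}$$

Formulation `MCF2b` also contains a return flow $g^k\ge0$ from $k$ to the depot. To treat the two formulations together, we use the abbreviation

$$y^k_a=\begin{cases}x_a&\text{if $k$ is an end of $a$},\\ f^k_a&\text{otherwise, in }\texttt{MCF1d},\\ f^k_a+g^k_a&\text{otherwise, in }\texttt{MCF2b}.\end{cases}\tag{5}$$

### 2.3. Loading-pattern constraints

The *pattern constraints* of an arc $a$ introduce variables $\lambda^p_a\ge0$ for $p\in P$, and require

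$$\sum_{p\in P}\lambda^p_a=x_a,\qquad\qquad\sum_{p\in P:\,k\in p}\lambda^p_a=y^k_a\quad(k\in V_c).\tag{6}$$

When $k$ is an end of $a$, these equations say that patterns omitting $k$ have weight zero. So (6) is a uniform way to write equations (35)–(36) of LS for `MCF1d`, and their (37)–(38) for `MCF2b`. The constraints are valid for the CVRP on every arc. Indeed, in an integer solution, $(y^k_a)_{k\in V_c}$ is zero if $a$ is unused, and otherwise marks a subset of the customers on the route through $a$.

Adding (6) for every arc to `MCF1d` and `MCF2b` gives `MCF1K` and `MCF2K`, respectively. Here one convention must be made explicit. LS introduce pattern variables for every arc, and their proof needs the constraints on arcs leaving the depot, but their displayed equations range only over arcs between customers. To cover both readings, our theorems specify the arcs on which (6) is imposed.

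### 2.4. The earlier proof

The KLM proof in LS has four stages:

- Lemma 1 shows that $f^j_{ij}=x_{ij}$.
- Proposition 2 forms a demand-weighted flow balance for $S$, and estimates the inflow from above and the outflow from below. (The balance is printed as a sum over the commodities in $S$. The outflow estimate requires the sum over all commodities.)
- Theorem 2 repeats this argument with $(\alpha,\beta)$ in place of $(q,Q)$.
- Theorem 3 derives the hypotheses of Theorem 2 from the pattern constraints.

We keep two ideas from this proof: averaging a knapsack inequality over patterns, and summing arc inequalities over a cut. The latter also underlies the result of Gouveia (1995). Lemma 1 below takes the place of the identity $f^j_{ij}=x_{ij}$, the weighted balance and the outflow estimate.

For the running time, LS solve the pricing problem by dynamic programming, view it as separation for the dual LP, and apply the equivalence of separation and optimization (Grötschel, Lovász, & Schrijver, 1981). Their later study of pseudo-polynomial relaxations (Letchford & Salazar-González, 2019) also rests on column generation. We use instead the network of the knapsack recursion of Bellman (1957). This device is classical: see Martin, Rardin, and Campbell (1990), Boyd (1992), and the survey by de Lima, Alves, Clautiaux, Iori, and Valério de Carvalho (2022). We prove the one property of it that we need.

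## 3. KLM inequalities from one cut per commodity

The next lemma involves a single customer, and makes no reference to demands, capacities or patterns.

**Lemma 1.** *Let $k\in V_c$, and let $x$ and $f^k$ satisfy (1), (3) and (4). Let $y^k\in\mathbb R^A$ satisfy $y^k\ge f^k$, and $y^k_a=x_a$ for all $a\in\delta^+(k)$. Then*

$$y^k(\delta^-(S))\ge d_k(S)\qquad(S\subseteq V_c).$$

**Proof.** If $k\in S$, apply (4) with $T=S$. If $k\notin S$, apply it with $T=S\cup\{k\}$. An arc entering $T$ either enters $S$ from a node other than $k$, or enters $k$ from a node outside $S$. Bounding $f^k$ by $y^k$ on arcs of the first kind, and by $x$ on arcs of the second kind, we get

$$1\ \le\ f^k(\delta^-(T))\ \le\ \big[\,y^k(\delta^-(S))-x(k:S)\,\big]+\big[\,1-x(S:k)\,\big].$$

Cancelling the ones gives the claim. □

The vectors (5) meet the hypotheses of the lemma, because $f^k\le x$ and $g^k\ge0$.

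**Theorem 1.** *Suppose that the pattern constraints (6) are added to the LP relaxation of `MCF1d` or `MCF2b` for every arc entering a customer, including the arcs that leave the depot. Then every feasible solution satisfies all KLM inequalities. In particular, this holds for `MCF1K` and `MCF2K` as defined in Subsection 2.3.*

**Proof.** Let $(\alpha,\beta)$ be valid and let $S\subseteq V_c$. For each $a\in\delta^-(S)$, the equations (6) give

$$\sum_{k\in V_c}\alpha_ky^k_a=\sum_{p\in P}\alpha(p)\lambda^p_a\le\beta x_a.\tag{7}$$

Summing over these arcs, and using Lemma 1 and $\alpha\ge0$, we obtain

$$\beta\,x(\delta^+(S))=\beta\,x(\delta^-(S))\ \ge\ \sum_{k\in V_c}\alpha_k\,y^k(\delta^-(S))\ \ge\ \sum_{k\in V_c}\alpha_k\,d_k(S).\tag{8}$$

This is (2). □

The patterns were needed only to obtain $\sum_k\alpha_ky^k_a\le\beta x_a$. Whenever this inequality is available for another reason, (8) still applies. In this way the intermediate results of LS on multistars (their Proposition 2, Corollary 1 and Theorem 2) become by-products.

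**Corollary 1.** *Let $(\alpha,\beta)$ be valid and put $\alpha_0=0$.*

*(a) If $x$ and $f$ satisfy (1), (3), (4) and*

$$\sum_{k\in V_c\setminus\{i\}}\alpha_kf^k_{ij}\le(\beta-\alpha_i)x_{ij}\qquad((i,j)\in A),$$

*then $x$ satisfies (2) for this pair and all $S\subseteq V_c$.*

*(b) The same conclusion holds for a solution of the LP relaxation of `MCF2b` that satisfies*

$$\sum_{k\in V_c\setminus\{i,j\}}\alpha_k(f^k_{ij}+g^k_{ij})\le(\beta-\alpha_i-\alpha_j)x_{ij}\qquad((i,j)\in A).$$

*(c) The LP relaxations of `MCF1d` and `MCF2b` satisfy the GLM and SE inequalities.*

**Proof.** In (a), let $y^k$ equal $x$ on $\delta^+(k)$ and $f^k$ elsewhere. In (b), use (5). In both cases Lemma 1 applies and the hypothesis reads $\sum_k\alpha_ky^k_a\le\beta x_a$, so (8) holds. For (c), use (5) again. The constraints in Appendix A give $\sum_kq_ky^k_a\le Qx_a$ and $y^k_a\le x_a$, which are the required inequalities for the GLM and SE pairs. □

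## 4. An explicit LP of pseudo-polynomial size

We now replace the exponentially many pattern variables of an arc by a flow in a small auxiliary digraph $D$.

The nodes of $D$ are pairs $(k,t)$ with $0\le k\le n$ and $0\le t\le Q$, and we call $k$ the *layer*. For $k\ge1$, an edge goes from $(k-1,t)$ to $(k,t)$. If $t+q_k\le Q$, a second edge goes from $(k-1,t)$ to $(k,t+q_k)$. Let $E_k$ be the set of these second edges into layer $k$. We keep only the part of the digraph reachable from $s=(0,0)$.

The paths from $s$ to layer $n$ then correspond one-to-one to the loading patterns: the path of $p$ uses an edge of $E_k$ exactly when $k\in p$. A *flow* in $D$ is a non-negative edge vector $w$ that is conserved at every node of layers $1,\dots,n-1$. Its *value* $|w|$ is the amount leaving $s$.

**Lemma 2.** *For given $x_a$ and $(y^k_a)_{k\in V_c}$, the equations (6) have a solution $\lambda_a\ge0$ if and only if $D$ has a flow $w_a$ with*

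$$|w_a|=x_a,\qquad\qquad w_a(E_k)=y^k_a\quad(k\in V_c).\tag{9}$$

**Proof.** If $w_a$ is obtained by sending $\lambda^p_a\ge0$ units along the path of each $p\in P$, then (6) and (9) are the same equations. It remains to see that every flow arises in this way. By conservation, any edge with positive flow extends to a path from $s$ to layer $n$ with positive flow throughout. Subtract the smallest flow on this path from all its edges, and repeat. Each round empties an edge, so the process ends with the zero flow. □

**Theorem 2.** *Suppose that (6) is added to the LP relaxation of `MCF1d` or `MCF2b` for any given set of arcs. The resulting LP can be solved in time polynomial in $n$, $Q$ and the encoding length of the costs. In particular, the LP relaxations of `MCF1K` and `MCF2K` can be solved in pseudo-polynomial time.*

**Proof.** For each of the given arcs, replace $\lambda_a$ and (6) by a flow $w_a$ and (9). By Lemma 2, the feasible values of the remaining variables do not change. The digraph $D$ has $\mathcal O(nQ)$ nodes and edges, so the new LP has $\mathcal O(n^3Q)$ variables and constraints. Its constraint coefficients are integers of size $\mathcal O(Q)$. An explicitly given rational LP can be solved in time polynomial in its encoding length (Karmarkar, 1984), which gives the bound. If the pattern variables are wanted, the procedure in Lemma 2 recovers them in $\mathcal O(nQ)$ rounds per arc. □

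Theorems 1 and 2 together give the result of LS.

## 5. The role of the depot arcs

This section is not part of the proof. It shows that the convention of Subsection 2.3 is needed: Theorem 3 of LS is false if the ranges in their equations (35)–(38) are taken literally.

**Proposition 1.** *Suppose that (6) is imposed only on arcs joining two customers. Then, for both `MCF1d` and `MCF2b`, the resulting relaxation can violate a KLM inequality.*

**Proof.** Take $n=3$, $Q=5$ and $q_1=q_2=q_3=2$. For all distinct customers $j$ and $k$, set

$$x_{0k}=x_{k0}=f^k_{0k}=\tfrac25,\qquad\qquad x_{jk}=f^k_{0j}=f^k_{jk}=\tfrac3{10}.$$

Set all other $f$-variables to zero. For `MCF2b`, let $g^k$ be $f^k$ with every arc reversed. We check the constraints of Appendix A.

The degree and flow equations hold because $\frac25+2\cdot\frac3{10}=1$. The flows $f^k$ and $g^k$ have disjoint supports, and each is at most $x$, so (3) and (A.4) hold. All four terms in (A.3) equal $\frac3{10}$, and (A.2) reads $\frac{12}5\le3$.

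On a depot arc, the left-hand side of (A.1) or (A.5) is at most $2\cdot2\cdot\frac3{10}=\frac65$, and the right-hand side is $3\cdot\frac25=\frac65$. On an arc $(j,k)$ between customers, the commodity of the third customer is absent, so the left-hand side is zero. For the same reason, (6) holds on that arc with weight $\frac3{10}$ on the pattern $\{j,k\}$.

No pattern contains all three customers, so $\alpha=(1,1,1)$ and $\beta=2$ form a valid pair. For $S=V_c$, inequality (2) requires $2x(\delta^+(V_c))\ge3$. Its left-hand side is $\frac{12}5$. □

## 6. Conclusion

Once pattern constraints are present on all arcs entering customers, the KLM inequality for $S$ follows by weighting the $n$ cut inequalities for the sets $S\cup\{k\}$ with the knapsack coefficients. Pseudo-polynomial solvability follows by writing patterns as paths.

The proof of Theorem 1 uses nothing about $P$ except that $\alpha(p)\le\beta$ for its members. It therefore applies unchanged to other families of admissible customer sets, such as those defined by several capacities. It does not provide a pseudo-polynomial separation algorithm for the KLM inequalities themselves.

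## Appendix A

We list the LP relaxations of the two base formulations, following the appendix of LS. Both minimize $\sum_{a\in A}c_ax_a$ subject to (1), (3) and

$$\begin{aligned}
&f^k(\delta^+(0))=f^k(\delta^-(k))=1,\qquad f^k(\delta^-(0))=f^k(\delta^+(k))=0&&(k\in V_c),\\
&f^k(\delta^+(i))=f^k(\delta^-(i))&&(i,k\in V_c,\ i\ne k).
\end{aligned}$$

The bounds $x_a\le1$ follow from (1) and (3).

Formulation `MCF1d` adds

$$\sum_{k\in V_c\setminus\{i,j\}}q_kf^k_{ij}\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A),\tag{A.1}$$

$$\sum_{i\in V_c\setminus\{k\}}q_i\big(f^k(\delta^+(i))+f^i(\delta^+(k))\big)\le Q-q_k\qquad(k\in V_c).\tag{A.2}$$

Formulation `MCF2b` adds instead the variables $g\ge0$ and the constraints

$$g^k(\delta^+(k))=g^k(\delta^-(0))=1,\qquad g^k(\delta^-(k))=g^k(\delta^+(0))=0\qquad(k\in V_c),$$

$$f^k(\delta^+(i))=f^k(\delta^-(i))=g^i(\delta^+(k))=g^i(\delta^-(k))\qquad(i,k\in V_c,\ i\ne k),\tag{A.3}$$

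$$f^k_a+g^k_a\le x_a\qquad(k\in V_c,\ a\in A),\tag{A.4}$$

$$\sum_{k\in V_c\setminus\{i,j\}}q_k(f^k_{ij}+g^k_{ij})\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A).\tag{A.5}$$
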